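# Feedback Can Increase the Capacity of Compound Channels with Invertible ISI and Additive I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $M$-ary compound channel is studied in which the input passes through a causal invertible map, modelling intersymbol interference (ISI), and is then corrupted by additive i.i.d. noise. The noise distribution is non-uniform, has full support and has entropy $H_\xi$. Every causal invertible map is possible, only the receiver knows which one is in effect, and there is no cost constraint. For deterministic codes and average error probability, the capacity is shown to be zero without feedback and $\log M-H_\xi$ with feedback. This contradicts a theorem of Loyka and Charalambous, and the gap can be arbitrarily close to $\log M$.

The amount of feedback needed is then determined, for feedback functions that do not depend on the channel state. The rate $\log M-H_\xi$ is achievable if and only if the feedback rate is at least $H_\xi$. For symmetric unimodal noise, which includes the binary symmetric case, a single-letter capacity formula and a strong converse are obtained at every feedback rate. In this formula, the unknown ISI acts as an input cost constraint whose budget is the sum of the message and feedback rates.

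## I. Introduction

On a known channel with modulo-additive noise and no cost constraint, feedback does not increase capacity, whatever the memory of the noise [1]. Loyka and Charalambous [2] consider the compound version of this channel. In their model, both the noise and a causal one-to-one transformation of the input may depend on a state. The state is known to the receiver (Rx) but not to the transmitter (Tx), and ranges over an arbitrary set. Their Theorem 2 asserts that the capacities with and without feedback are equal. Their Theorem 3 asserts that, under a uniformity condition on the noise, channel state information (CSI) at the Tx does not help either. Both rely on the general capacity formula of [3].

In this paper, we determine how far these statements hold when the uncertainty is in the input transformation. We take a fixed i.i.d. noise, non-uniform and of full support, and allow every causal one-to-one transformation. Both statements then fail: the capacity of deterministic codes is $0$ without feedback and $\log M-H_\xi$ with it.

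Our main result describes the transition between these values. Let $C(\rho)$ be the capacity of deterministic codes when state-independent functions of the output are fed back at rate $\rho$. We prove that $C(\rho)=\log M-H_\xi$ exactly when $\rho\ge H_\xi$. For symmetric unimodal noise, we find $C(\rho)$ for all $\rho$. For example, with binary noise of crossover probability $0<p<1/2$ and $0\le\rho\le h(p)$, it is the largest root in $[0,1-h(p)]$ of

$$R=h\Big(p+(1-2p)\frac{R+\rho}{2}\Big)-h(p),\tag{1}$$

where $h$ is the binary entropy function.

Feedback is known to help a compound memoryless channel whose states call for different input distributions [4]. Here the uniform input is optimal in every state. Feedback can also lift the capacity from zero on a power-constrained real channel with adversarial noise [5], whereas our noise is random and its law is known.

The closest work is that of Bauwens and Zimand [6]. They construct one encoder for all adversarial channels of bounded ambiguity known to the decoder. They also show that, at the optimal rate and a linear noise level, the shared randomness needed is linear in the blocklength, determining it up to a constant factor. For the causal channels studied here we obtain the exact threshold and, for symmetric unimodal noise, the whole tradeoff below it. Limits on correcting general additive noise of bounded entropy are studied in [7].

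Our converse uses Shannon's ideal predictor and his entropy bound for it [8], which Li [9] has developed under the name *discrete layered entropy*. The main new step is a matching construction: an input tree whose branching pattern carries information that no causal relabeling can remove. Other borrowed tools are credited where they are used.

Section II gives the model. Sections III and IV treat the capacity without and with feedback. Section V discusses Tx CSI and randomized encoding, Section VI gives examples, and Section VII proves the strong converse. The two constructions are in the Appendix.

## II. Channel Model

The alphabet is $\mathbb Z_M$, $M\ge2$, and the channel is

$$y^n=z^n+\xi^n,\qquad z^n=g_s^n(x^n),\qquad s\in\mathcal S. \tag{2}$$

As in [2], $g_s^n$ is causal and one-to-one. Equivalently, $z_k=\pi_{x^{k-1}}(x_k)$, where each input prefix selects a permutation of $\mathbb Z_M$. Let $\mathcal G_n$ be the set of all such maps. The following two assumptions hold throughout.

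- **(A1)** The noise is i.i.d. and independent of the message. Its law $\mu$ is the same in all states, is not uniform, and has $\mu_{\min}=\min_a\mu(a)>0$.
- **(A2)** $\{g_s^n:s\in\mathcal S\}=\mathcal G_n$ for every $n$.

Assumption (A2) is met by a countable set of time-invariant channels of finite memory. Let a state consist of a depth $l_s$ and a table that selects the permutation from $(x_{k-1},\dots,x_{k-l_s})$, with $x_0=1$ and $x_i=0$ for $i<0$. If $l_s\ge n$, this vector determines both $k$ and $x^{k-1}$ for $k\le n$, so every member of $\mathcal G_n$ occurs.

The message $W$ is uniform on a set of size $2^{nr_n}$. Feedback has the form considered in [2, Remark 4]:

$$u_k=\beta_k(y^k)\in\mathcal U_k,\qquad x_k=f_k(w,u^{k-1}).$$

The functions $\beta_k,f_k$ are deterministic and do not depend on $s$. The feedback rate is $\rho_n=n^{-1}\sum_k\log|\mathcal U_k|$, where $|\mathcal U_k|=1$ is allowed. The decoder knows $s$. We write $\varepsilon_n$ for the error probability, averaged over messages and maximized over states.

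The capacity $C(\rho)$ is the supremum of $\liminf r_n$ over code sequences with $\varepsilon_n\to0$ and $\limsup\rho_n\le\rho$. Full output feedback gives $C_{FB}=C(\log M)$. The capacity with no feedback at all is $C_{NFB}$. It should be distinguished from $C(0)$, which permits $o(n)$ feedback bits.

**Definition 1.** The noise is *symmetric unimodal* if $\mu(a)$ is a non-increasing function of $\min\{a,M-a\}$.

*Notations.* Logarithms are binary, $*$ is convolution on $\mathbb Z_M$, $H_\xi=H(\mu)$, and $C_w=\log M-H_\xi$ is the capacity of each individual state. List the alphabet as $a_1,\dots,a_M$ so that $\mu(-a_1)\ge\dots\ge\mu(-a_M)$. For symmetric unimodal noise, use the order $0,1,-1,2,-2,\dots$. For a distribution $P$ on $\{1,\dots,M\}$, put

$$Q_P(a_i)=\sum_{j\ge i}\frac{P(j)}{j},\qquad \Lambda(P)=\sum_jP(j)\log j,\qquad I(P)=H(Q_P*\mu)-H_\xi .$$

Thus $Q_P$ is obtained by drawing $j$ from $P$ and then drawing a uniform element of $\{a_1,\dots,a_j\}$. The quantity $\Lambda(P)$ is the layered entropy of $Q_P$ [8], [9].

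## III. Capacity without Feedback

All our converse bounds use the state that replaces each input symbol by its rank under the best prediction from past inputs. This is Shannon's reduced text [8].

**Lemma 1.** For every code, with or without feedback, there is a state under which the law of $Z_k$ given $X^{k-1}$ is $Q_{P_k}$ for some $P_k=P_k(X^{k-1})$, $k=1,\dots,n$. Moreover,

$$\Lambda(P_k(x^{k-1}))\le H(Q_{P_k(x^{k-1})})=H(X_k|X^{k-1}=x^{k-1}).\tag{3}$$

*Proof.* The encoder and the feedback functions do not depend on the state. Hence the law of $X^k$ depends only on the permutations used before time $k$, and we may choose the permutations recursively.

Let $\pi_{x^{k-1}}$ send the $i$-th most likely value of $X_k$ given $x^{k-1}$ to $a_i$. Choose it arbitrarily on prefixes of probability zero. If the sorted probabilities are $q_1\ge\dots\ge q_M$ and $q_{M+1}=0$, take $P_k(j)=j(q_j-q_{j+1})$. The inequality in (3) is concavity of entropy. By (A2), the resulting map is a state. ∎

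We call this the *sorting state* of the code.

**Theorem 1.** Under (A1) and (A2), every deterministic code without feedback that has at least two messages satisfies $\varepsilon_n\ge\mu_{\min}/4$. Hence $C_{NFB}=0$.

*Proof.* Use the sorting state and maximum-likelihood decoding with uniform tie-breaking, which minimizes the average error.

Suppose a codeword $x^n$ has image $z^n\ne(a_1,\dots,a_1)$, and let $k$ be the last position with $z_k\ne a_1$. Extend $x^{k-1}$ by always choosing the top-ranked symbol. The result is another codeword, and its image differs from $z^n$ only at position $k$. If $x^n$ is sent and $\xi_k$ takes a least likely value, this other codeword has at least the likelihood of $x^n$. So the conditional error probability is at least $\mu_{\min}/2$.

If several messages have image $(a_1,\dots,a_1)$, each has error probability at least $1/2$. Thus all messages but at most one have error probability at least $\mu_{\min}/2$. ∎

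**Remark 1.** Under the uniform input, the information density is $n\log M+\log\mu^n(\xi^n)$ in every state. The compound Feinstein lemma [3, Lemma 3] would therefore give reliable codes without feedback at all rates below $C_w$. Theorem 1 shows that this lemma fails for arbitrary uncertainty sets, and with it the achievability parts of [3, Theorem 1] and [2, Theorem 2]. The upper bound on $C_{FB}$ in [2] is not affected.

## IV. Capacity with Feedback

Define a capacity-cost function with cost $\Lambda$, and an associated rate:

$$\Phi(\Gamma)=\max_{P:\,\Lambda(P)\le\Gamma}I(P),\qquad R^*(\rho)=\max\{R\ge0:\ R\le\Phi(R+\rho)\}.\tag{4}$$

**Theorem 2.** Assume (A1) and (A2), with deterministic encoders and state-independent feedback functions.

(a) $C(\rho)\le R^*(\rho)$ for all $\rho\ge0$.

(b) $C(\rho)=\log M-H_\xi$ if and only if $\rho\ge H_\xi$. In particular, $C_{FB}=\log M-H_\xi$.

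(c) If the noise is symmetric unimodal, then $C(\rho)=R^*(\rho)$ for all $\rho\ge0$.

The formula has a simple explanation. The input entropy rate is at most $R+\rho$, and the sorting state turns this into the cost constraint in (4). To meet the bound, we first find an input set of that entropy rate that is informative in every state. We then use feedback to select a subcode of it. Three lemmas are needed.

**Lemma 2.** The function $\Phi$ is continuous and concave. It is strictly increasing on $[0,\log M]$ and equals $C_w$ on $[\log M,\infty)$. Consequently, $R^*(\rho)=C_w$ if and only if $\rho\ge H_\xi$. For $0\le\rho\le H_\xi$, some $P$ satisfies

$$I(P)=R^*(\rho),\qquad\Lambda(P)=R^*(\rho)+\rho.\tag{5}$$

*Proof.* Since $I$ is concave and $\Lambda$ is linear, $\Phi$ is concave and non-decreasing. Continuity at $0$ follows from $\Lambda(P)\ge1-P(1)$. The choice $P(M)=1$ gives $I(P)=C_w$ at cost $\log M$. For any other $P$,

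$$(Q_P*\mu)(0)=\sum_jP(j)\,\frac1j\sum_{i\le j}\mu(-a_i)>\frac1M,$$

because $\mu$ is not uniform. So $\Phi<C_w$ on $[0,\log M)$, and concavity gives strict monotonicity there.

It follows that $C_w\le\Phi(C_w+\rho)$ exactly when $\rho\ge H_\xi$. By continuity, $R^*=\Phi(R^*+\rho)$. If $\rho\le H_\xi$, then $R^*+\rho\le\log M$, so a maximizing $P$ meets the cost constraint with equality. ∎

For a set $\mathcal B_n\subset\mathbb Z_M^n$ and $g\in\mathcal G_n$, let $X^n$ be uniform on $\mathcal B_n$ and let $p_g$ be the law of $Y^n=g(X^n)+\xi^n$. Put

$$i_g(x^n;y^n)=\log\frac{\mu^n(y^n-g(x^n))}{p_g(y^n)}.$$

**Definition 2.** Sets $\mathcal B_n$, given for all large squares $n=m^2$, form a *$(\Gamma,J)$-family* if $n^{-1}\log|\mathcal B_n|\to\Gamma$ and, for every $\delta>0$,

$$\max_{g\in\mathcal G_n}\Pr\{i_g(X^n;Y^n)\le n(J-\delta)\}\to0.\tag{6}$$

**Lemma 3.** For symmetric unimodal noise and every $P$, there is a $(\Lambda(P),\min\{I(P),\Lambda(P)\})$-family.

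**Lemma 4.** If there is a $(\Gamma,J)$-family with $0<J\le\Gamma\le J+H_\xi$, then $C(\Gamma-J)\ge J$.

Lemmas 3 and 4 are proved in the Appendix.

*Proof of Theorem 2.* Part (a) follows from Theorem 4 in Section VII.

For (b), take $\mathcal B_n=\mathbb Z_M^n$. The output is then uniform in every state, so these sets form a $(\log M,C_w)$-family by the law of large numbers. Lemma 4 gives $C(H_\xi)\ge C_w$. Part (a) and Lemma 2 give $C(\rho)\le C_w$, with strict inequality when $\rho<H_\xi$.

For (c), it remains to consider $\rho<H_\xi$ with $R^*(\rho)>0$. Take $P$ as in (5). Lemma 3 gives an $(R^*+\rho,R^*)$-family, and Lemma 4 gives $C(\rho)\ge R^*(\rho)$. ∎

**Remark 2.** As $\mu$ approaches a point mass, $C_{FB}-C_{NFB}$ approaches $\log M$. No $M$-ary channel can have a gap larger than $\log M$.

**Remark 3.** The codes of Lemma 4 do not estimate the state. The ISI map sees the inputs but not the noise, so feedback supplies a key that is hidden from it.

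## V. Impact of the Tx CSI and of Randomized Encoding

A transmitter that knows $s$ can invert $g_s^n$ and achieve $C_w$. Our noise does not depend on $s$, so it satisfies the uniformity condition of [2, Theorem 3]. Nevertheless, the Tx CSI raises the capacity from $0$ to $C_w$. The uniform input and any state do form a saddle point of the inf-information rate, but this does not yield a single code for all states.

Theorem 1 uses the determinism of the encoder. The feedback threshold survives without it. Call an encoder *privately randomized* if it draws $x_k$ from a state-independent kernel $p(x_k|w,x^{k-1},u^{k-1})$, using randomness unknown to the Rx.

**Theorem 3.** Assume (A1) and (A2), state-independent feedback functions, and that $\mu$ is not invariant under any nonzero shift. If $\rho<H_\xi$, the capacity with privately randomized encoders is strictly less than $\log M-H_\xi$.

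The shift condition holds for symmetric unimodal noise, whose most likely values form a proper arc of $\mathbb Z_M$.

*Proof.* Suppose not. By a diagonal argument, some code sequence has $\liminf r_n\ge C_w$, $\limsup\rho_n\le\rho$ and $\varepsilon_n\to0$. The proof of Lemma 1 applies unchanged to these encoders, so use the sorting state.

Let $\nu_k$ be the law of $Z_k$ given $(W,X^{k-1},Y^{k-1})$. It is a function of $(W,X^{k-1},U^{k-1})$. Fano's inequality gives

$$(1-\varepsilon_n)nr_n-1\le H(Y^n)-\sum_k\mathbb E\,H(\nu_k*\mu).$$

Since $H(Y^n)\le n\log M$ and $H(\nu_k*\mu)\ge H_\xi$, it follows that

$$r_n\to C_w,\qquad \frac1nH(Y^n)\to\log M,\qquad\frac1n\sum_k\mathbb E\,H(\nu_k*\mu)\to H_\xi .$$

The shifts of $\mu$ are distinct. By strict concavity, $H(\nu*\mu)=H_\xi$ only if $\nu$ is a point mass. By compactness, for each $\eta>0$ there is a $c$ such that $H(\nu)\le\eta+c\,[H(\nu*\mu)-H_\xi]$ for all $\nu$. Therefore $\sum_k\mathbb E\,H(\nu_k)=o(n)$. The chain rule for $(W,X_1,U_1,\dots,X_n,U_n)$ now gives

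$$H(X^n)\le n(r_n+\rho_n)+o(n).$$

Let $\bar P=n^{-1}\sum_k\mathbb E P_k$. Then $\Lambda(\bar P)\le H(X^n)/n$ by (3), and $H(Y^n)\le nH(Q_{\bar P}*\mu)$ by subadditivity and concavity. In the limit, $C_w\le\Phi(C_w+\rho)$. This contradicts Lemma 2. ∎

## VI. Examples

### A. Example 1

Let $M=2$ and $\mu(1)=p\in(0,1/2)$. Then $\Lambda(P)=P(2)$ and $Q_P(1)=P(2)/2$, so

$$\Phi(\Gamma)=h\big(p+(1-2p)\Gamma/2\big)-h(p),\qquad0\le\Gamma\le1.$$

This gives (1). By strict concavity, $C(0)>0$ exactly when $\Phi'(0)>1$, that is, when

$$(1-2p)\log\frac{1-p}{p}>2 .$$

This condition reads $p<p^*$, where $p^*\approx0.132$. Below $p^*$, a sublinear number of feedback bits recovers part of the capacity. For $p\ge p^*$, every positive message rate requires a positive feedback rate.

| $p$ | $C_{NFB}$ | $C(0)$ | $C_{FB}$ | Least $\rho$ attaining $C_{FB}$ |
|---|---|---|---|---|
| 0.01 | 0 | 0.914 | 0.919 | 0.081 |
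| 0.05 | 0 | 0.634 | 0.714 | 0.286 |
| 0.10 | 0 | 0.264 | 0.531 | 0.469 |
| 0.15 | 0 | 0 | 0.390 | 0.610 |

### B. Example 2

In the finite-memory family of Section II, impose a fixed bound on $l_s$. Then (A2) fails and there are only finitely many states. Each state maps a uniformly random codebook to a uniformly random codebook, so random coding and a union bound give $C_{NFB}=C_w$. The gain from feedback in this family therefore depends on the memory being unbounded. The examples of a Tx CSI gain in [2] depend on an unbounded state parameter in a similar way.

## VII. Strong Converse

**Theorem 4.** Assume (A1) and (A2), with deterministic encoders and state-independent feedback functions. If $\limsup\rho_n\le\rho$ and $\liminf r_n>R^*(\rho)$, then $\varepsilon_n\to1$.

Thus the strong converse holds at $C(\rho)$ whenever the noise is symmetric unimodal or $\rho\ge H_\xi$.

*Proof.* The function $R-\Phi(R+\rho)$ is continuous, positive for $R>R^*(\rho)$, and tends to infinity. Also, $\Phi$ is non-decreasing and uniformly continuous. So there is a $\delta>0$ such that, for all large $n$,

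$$r_n\ge\Phi(r_n+\rho_n+2\delta)+3\delta.\tag{7}$$

Use the sorting state, and let $\bar P=n^{-1}\sum_kP_k$, which is now random. For each $a\in\mathbb Z_M$, consider

$$\sum_k\big[-\log p(X_k|X^{k-1})-H(Q_{P_k})\big],\quad\sum_k\big[1\{Z_k=a\}-Q_{P_k}(a)\big],\quad\sum_k\big[1\{Y_k=a\}-\mu(a-Z_k)\big].$$

The first two sums are martingales for the filtration generated by $X^k$. The third is a martingale for the filtration generated by $(W,\xi^k)$. All increments have second moments bounded in terms of $M$, so all three sums are $o(n)$ in probability.

The input takes at most $2^{n(r_n+\rho_n)}$ values. Hence $-\log p(X^n)\le n(r_n+\rho_n+\delta)$ with probability at least $1-2^{-n\delta}$. The first sum and (3) then give

$$\Lambda(\bar P)\le r_n+\rho_n+2\delta$$

with probability $1-o(1)$.

The other two sums show that the empirical distribution of $Y^n$ differs from $Q_{\bar P}*\mu$ by $o(1)$ in probability. Let $\mathcal Y$ be the set of sequences of empirical entropy at most $H_\xi+r_n-2\delta$. By (7), $\Pr\{Y^n\in\mathcal Y\}\to1$. Counting types gives

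$$|\mathcal Y|\le(n+1)^M2^{n(H_\xi+r_n-2\delta)}.$$

The pair $(w,y^n)$ determines the noise, and $\mu^n(\xi^n)\le2^{-n(H_\xi-\delta)}$ with probability $1-o(1)$. Each $y^n$ is decoded to one message. So the probability of correct decoding is at most

$$o(1)+|\mathcal Y|\,2^{-nr_n}2^{-n(H_\xi-\delta)}=o(1).\qquad∎$$

## VIII. Conclusion

With arbitrary causal invertible ISI known only to the Rx, and non-uniform i.i.d. noise of full support, feedback raises the deterministic-code capacity from zero to $\log M-H_\xi$. State-independent feedback attains this value exactly when its rate is at least the noise entropy. For symmetric unimodal noise, (4) gives the capacity at every feedback rate.

Three cases with $\rho<H_\xi$ are not settled here. For other noise laws, we do not know whether the bound $R^*(\rho)$ is tight. For privately randomized encoders, we have shown a strict loss but not its size. Feedback functions that depend on the state are not covered by our converse.

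## IX. Appendix

### A. Two Entropy Inequalities

In this subsection and the next, the noise is symmetric unimodal. The first inequality is a rearrangement bound, proved by the standard two-point symmetrization argument; see [10] for the method on cycles.

**Lemma 5.** Let $Q$ be a mixture of uniform distributions on subsets of $\mathbb Z_M$, in which the subsets of size $j$ have total weight $P(j)$. Then $H(Q*\mu)\ge H(Q_P*\mu)$.

*Proof.* For a set $F$ of size $r$,

$$Q(F)\le\sum_jP(j)\frac{\min\{r,j\}}{j}=Q_P(\{a_1,\dots,a_r\}).$$

Thus $Q$ is majorized by $Q_P$, and so it is a convex combination of permutations of $Q_P$ [11]. By concavity of entropy, we may assume that $Q$ is one such permutation.

Place $\mathbb Z_M$ on the circle $\mathbb R/M\mathbb Z$. The points $a_1,a_2,\dots$ are in strictly increasing order of distance from $1/4$. If $Q\ne Q_P$, there are points $a,a'$ such that $a$ is closer to $1/4$ and $Q(a)<Q(a')$.

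Consider the reflection $\bar x=a+a'-x$. Its two fixed points are multiples of $1/2$. Let $\mathcal H$ be the set of alphabet points in the open half-circle between them that contains $1/4$. For every $x\in\mathcal H$ with $Q(x)<Q(\bar x)$, exchange these two values. This strictly decreases $\sum_xQ(x)\operatorname{dist}(x,1/4)$.

By symmetry of $\mu$, the sum $(Q*\mu)(y)+(Q*\mu)(\bar y)$ is unchanged for every $y$. For $y\in\mathcal H$,

$$(Q*\mu)(y)-(Q*\mu)(\bar y)=\sum_{x\in\mathcal H}[Q(x)-Q(\bar x)]\,[\mu(y-x)-\mu(y-\bar x)].$$

The second factor is non-negative by unimodality, and the exchange replaces the first by its absolute value. Each pair of output probabilities therefore keeps its sum and becomes no more balanced. Hence $H(Q*\mu)$ does not increase. After finitely many such steps we reach $Q_P$. ∎

The next lemma extends this bound to a block, even when the relabeling knows all the set sizes in advance.

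**Lemma 6.** Let $\Omega$ be a finite random variable, and let $V^N$ be a function of $\Omega$ whose empirical distribution is always $P$. Given $\Omega$, let $X_1,\dots,X_N$ be independent, with $X_i$ uniform on $\{a_1,\dots,a_{V_i}\}$. Let $Y_i=\Pi_i(X_i)+\xi_i$, where the permutation $\Pi_i$ is determined by $(\Omega,X^{i-1})$ and the noise is independent of $(\Omega,X^N)$. Then

$$H(Y^N)\ge NH(Q_P*\mu)-\big[NH(P)-H(V^N)\big].$$

*Proof.* Put $A_i=(Y^{i-1},V_{i+1}^N)$. Telescoping, as in the Csiszár sum identity, gives

$$H(Y^N)-H(V^N)=\sum_i\big[H(Y^i,V_{i+1}^N)-H(Y^{i-1},V_i^N)\big]=\sum_i\big[H(Y_i|A_i)-H(V_i|A_i)\big].$$

The triple $(\Omega,X^{i-1},\xi^{i-1})$ determines $A_i$. Given this triple, $\Pi_i(X_i)$ is uniform on a set of size $V_i$. By Lemma 5, the $i$-th term is at least $\mathbb E\,\psi(P_{V_i|A_i})$, where

$$\psi(P')=H(Q_{P'}*\mu)-H(P').$$

Consider the fixed channel that sends $j$ to a uniform element of $\{a_1,\dots,a_j\}$ plus noise. With input $V\sim P'$ and output $Y$, we have $\psi(P')=H(Y|V)-H(V|Y)$. The first entropy is linear in $P'$ and the second is concave, so $\psi$ is convex. The average of $P_{V_i|A_i}$ over $i$ and $A_i$ is $P$. By Jensen's inequality, the sum is at least $N\psi(P)$. ∎

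### B. Proof of Lemma 3

We build a tree in which the branching pattern of each block is a hash of the past input and a short fresh seed. If the Rx is uncertain about the past input, the pattern looks uniform to it and Lemma 6 applies. Otherwise, the output already carries nearly all the input entropy so far. Causality prevents the ISI from anticipating the seed. The hash is a randomness extractor in the sampler form of [12]. Fresh randomness in each block is also used against causal adversaries in [13].

*Construction.* Let $n=m^2$, $d=\lceil\sqrt m\rceil$ and $N=m-d$. Choose types $P_m\to P$ with denominator $N$, and let $\mathcal V\subset\{1,\dots,M\}^N$ be the type class of $P_m$.

For large $m$ and each $b=0,\dots,m-1$, there is a map $v_b:\mathbb Z_M^{bm}\times\mathbb Z_M^d\to\mathcal V$ with the following property. For every $F\subset\mathcal V$, fewer than $M^m$ prefixes $x$ satisfy

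$$\Pr\{v_b(x,D)\in F\}>\frac{|F|}{|\mathcal V|}+\frac1m,\tag{8}$$

where $D$ is uniform on $\mathbb Z_M^d$. Indeed, for a uniformly random map and a fixed $F$, the events (8) are independent over $x$. By Hoeffding's inequality, each has probability at most $\exp(-2M^d/m^2)$. So the property fails with probability at most

$$2^{M^m}\big[M^n\exp(-2M^d/m^2)\big]^{M^m}<1.$$

A word of $\mathcal B_n$ consists of $m$ blocks of length $m$, numbered from $0$. After the prefix $x^{bm}$, block $b$ starts with an arbitrary seed $D\in\mathbb Z_M^d$. With $V^N=v_b(x^{bm},D)$, its $i$-th remaining symbol is any element of $\{a_1,\dots,a_{V_i}\}$.

Every prefix has exactly $2^{m\Gamma_m}$ continuations through the next block, where

$$m\Gamma_m=d\log M+N\Lambda(P_m).$$

Hence $n^{-1}\log|\mathcal B_n|=\Gamma_m\to\Lambda(P)$. A uniform word of $\mathcal B_n$ is generated by making each of these choices uniformly in turn.

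*Uncertainty about the prefix.* Fix $\gamma>0$ and $g\in\mathcal G_n$, and write $p$ for the output law. All estimates below are uniform in $g$ and $b$. Define

$$\mathcal L_b=\{y\in\mathbb Z_M^{bm}:\ -\log p(y)\le bm(\Gamma_m+H_\xi)-2\gamma n\}.$$

For $y\in\mathcal L_b$, let $\Delta_b(y)$ be the largest conditional probability, given $Y^{bm}=y$, of a set of at most $M^m$ values of $X^{bm}$. Put $\Delta_b=0$ outside $\mathcal L_b$.

Each possible prefix has probability $2^{-bm\Gamma_m}$, and $|\mathcal L_b|\le2^{bm(\Gamma_m+H_\xi)-2\gamma n}$. Using Chebyshev's inequality for the noise, we get

$$\begin{aligned}\mathbb E\,\Delta_b&\le\Pr\{\mu^{bm}(\xi^{bm})>2^{-bmH_\xi+\gamma n}\}+|\mathcal L_b|\,M^m\,2^{-bm(\Gamma_m+H_\xi)+\gamma n}\\&\le O(1/n)+M^m2^{-\gamma n}=o(1).\end{aligned}\tag{9}$$

*Entropy of the next block.* Condition on $Y^{bm}=y\in\mathcal L_b$. The seed $D$ of block $b$ is still uniform and independent of $X^{bm}$. By the choice of $v_b$, the pattern $V^N$ is within total variation $1/m+\Delta_b(y)$ of uniform on $\mathcal V$. We also have $\log|\mathcal V|\ge NH(P_m)-M\log(m+1)$. A maximal coupling and Fano's inequality give

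$$H(V^N|Y^{bm}=y)\ge NH(P_m)-o(m)-m\Delta_b(y)\log M.$$

Let $\lambda_b=-\log p(Y_{bm+1}^{(b+1)m}|Y^{bm})$ and $\bar\lambda_b=\mathbb E[\lambda_b|Y^{bm}]$. Discard the outputs at the seed positions, and apply Lemma 6 under the conditional law with $\Omega=(X^{bm},D)$. Whenever $Y^{bm}\in\mathcal L_b$, we obtain

$$\bar\lambda_b\ge m\,[I(P)+H_\xi-o(1)-\Delta_b\log M].\tag{10}$$

*Combining the blocks.* We have $0\le\lambda_b\le m\log(1/\mu_{\min})$. By Kolmogorov's maximal inequality for martingales, all partial sums of $\lambda_b-\bar\lambda_b$ have absolute value at most $\gamma n$, with probability $1-O(1/m)$. By (9) and Markov's inequality, $\sum_b\Delta_b\log M\le\gamma m$ with probability $1-o(1)$.

Suppose both events occur. Let $c\le m-1$ be the last index with $Y^{cm}\notin\mathcal L_c$. It exists because $\mathcal L_0$ is empty. Use the definition of $\mathcal L_c$ for the first $c$ blocks, the bound $\lambda_c\ge0$ for block $c$, and (10) for the later blocks:

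$$\begin{aligned}-\log p(Y^n)&\ge cm(\Gamma_m+H_\xi)+(m-1-c)\,m\,[I(P)+H_\xi-o(1)]-5\gamma n\\&\ge n\,[H_\xi+\min\{\Lambda(P),I(P)\}-5\gamma-o(1)].\end{aligned}$$

Finally, $-\log\mu^n(\xi^n)\le n(H_\xi+\gamma)$ with probability $1-o(1)$. Taking $\gamma=\delta/7$ proves (6). ∎

### C. Proof of Lemma 4

We obtain common randomness from the noise through feedback, as in [14]. It selects a pairwise independent subcode of $\mathcal B_n$, as in [6]. One hash function is reused with a fresh one-time pad in each frame, following an idea of Wegman and Carter [15].

Put $\rho=\Gamma-J\in[0,H_\xi]$ and fix $\eta>0$. Choose $\rho'\in(0,H_\xi)$ and then $0<\delta<\min\{\eta,J/4\}$ so that

$$\rho'\le\rho+\eta,\qquad\rho+4\delta<(1+\eta)\rho'.$$

For a large square $n$, set

$$\ell_0=\lfloor n\rho'\rfloor,\qquad t=\lfloor\log|\mathcal B_n|\rfloor,\qquad q=\lfloor n(J-3\delta)\rfloor,\qquad\ell=t-q.$$

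Then $0\le\ell\le(1+\eta)\ell_0$.

*The feedback function.* There is a map $\phi:\mathbb Z_M^n\to\{0,1\}^{\ell_0}$ such that $\phi(z+\xi^n)$ is within total variation $o(1)$ of uniform, simultaneously for all fixed $z\in\mathbb Z_M^n$.

To see this, fix $\alpha\in(\rho',H_\xi)$. Let $\nu$ be the noise law conditioned on $\mu^n(\xi^n)\le2^{-n\alpha}$. This event has probability $1-o(1)$, so $\sum_\xi\nu(\xi)^2\le2^{1-n\alpha}$ for large $n$. Take $\phi$ uniformly random, and fix $z$ and $F\subset\{0,1\}^{\ell_0}$. Hoeffding's inequality gives

$$\Pr\Big\{\nu\{\xi:\phi(z+\xi)\in F\}>|F|2^{-\ell_0}+\tfrac1n\Big\}\le\exp(-2^{n\alpha}/n^2).$$

A union bound over the $M^n2^{2^{\ell_0}}$ pairs $(z,F)$ proves the claim.

*Encoding.* Fix an integer $T$ and let $T_0=\lceil\eta T+3(\log M)/\rho'\rceil$. The code has $T_0$ frames of zeros followed by $T$ data frames, all of length $n$. After each frame, the Rx feeds back $\phi$ of that frame's output.

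Identify $\{0,1\}^q\times\{0,1\}^\ell$ linearly with the field $\mathbb F=\mathbb F_{2^t}$, and fix an injection $\iota:\mathbb F\to\mathcal B_n$. Its image contains more than half of $\mathcal B_n$. The first $2t$ feedback bits define $\theta_0,\theta_1\in\mathbb F$, where $\theta_1=0$ is replaced by $1$. The following bits are cut into pads $\kappa_1,\dots,\kappa_T$ of $\ell$ bits each. The message is $(w_1,\dots,w_T)$ with $w_j\in\{0,1\}^q$, and data frame $j$ carries

$$\mathbf X_j=\iota\big(\theta_1\cdot(w_j,\kappa_j)+\theta_0\big).$$

The required bits arrive in time. For large $n$ we have $2t\le(T_0-1-\eta T)\ell_0$, and so $2t+j\ell\le(T_0+j-1)\ell_0$ for all $j\le T$.

*Decoding.* Given the earlier inputs, the ISI acts on data frame $j$ as some $g_j\in\mathcal G_n$. The Rx computes $g_j$ from the state and its earlier decisions. It outputs the unique $w_j$ whose codeword $\mathbf x$ satisfies $i_{g_j}(\mathbf x;\mathbf Y_j)>n(J-\delta)$, and fails if there is no unique one. Let $\mathcal E_j$ be the event that this rule errs when supplied with the true $g_j$. A decoding error implies that some $\mathcal E_j$ occurs.

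*Error probability.* The event $\mathcal E_j$ is determined by the message, the feedback preceding data frame $j$, and the independent noise of that frame. Given the message and earlier feedback, each feedback word has the law of $\phi(z+\xi^n)$ for a fixed $z$. The number of frames is fixed. So, at a cost of $o(1)$ in $\Pr\{\mathcal E_j\}$, we may take the message, $\theta_0,\theta_1,\kappa_1,\dots,\kappa_j$ to be independent and uniform, with $\theta_1$ uniform on $\mathbb F\setminus\{0\}$.

For each value of $(\theta_0,\theta_1)$, the words $\mathbf X_1,\dots,\mathbf X_j$ are then independent and uniform on $\iota(\mathbb F)$. Hence they are jointly independent of $(\theta_0,\theta_1)$, and $\mathbf X_j$ is independent of $g_j$. The true codeword therefore fails the test with at most twice the probability in (6).

Each competing codeword has the form $\iota(\iota^{-1}(\mathbf X_j)+\theta_1\cdot(e,0))$ with $e\in\{0,1\}^q\setminus\{0\}$. Given $\mathbf X_1,\dots,\mathbf X_j$ and the noise of the frame, it is uniform on $\iota(\mathbb F)\setminus\{\mathbf X_j\}$. Since

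$$\sum_{\mathbf x\in\mathcal B_n}2^{i_g(\mathbf x;\mathbf y)}=|\mathcal B_n|,$$

at most $|\mathcal B_n|2^{-n(J-\delta)}$ words pass the test. Some competitor passes with probability at most

$$2^q\,\frac{|\mathcal B_n|}{2^t-1}\,2^{-n(J-\delta)}\le4\cdot2^{-2n\delta}.$$

Thus the error probability tends to zero uniformly over states.

*Rates.* Consecutive blocklengths $(T_0+T)m^2$ have ratio tending to one, so padding covers all large blocklengths. The feedback rate is at most $\rho+\eta$. The message rate tends to $(J-3\delta)T/(T+T_0)$, which approaches $(J-3\delta)/(1+\eta)$ as $T\to\infty$. Letting $\eta\to0$ and taking a diagonal sequence of codes gives $C(\rho)\ge J$. ∎
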